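# Decoupling Is Optimal: The Capacity and the Exact Price of Integrating High-dimensional Techniques with Black-box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecasting model for many interacting entities has two unknowns: a high-dimensional interaction structure and a non-linear feature map. For the additive influence model, Wu et al. (2023) proposed to estimate the first from the responses alone and to hand the second to an off-the-shelf learner. We ask whether any other use of that learner can do better, and how much is lost relative to joint training.

We model the learner as an oracle that minimizes any empirical risk over a function class. For an arbitrary interaction model, we determine the logarithm of the size of the largest generic class that adaptive oracle calls can learn. It is essentially a sum of per-round mutual informations, and a decoupled algorithm attains it. We then find the minimax risk in the additive influence model with $d$ entities, $n$ rounds, rank $r$, and an arbitrary class of $e^M$ sub-Gaussian functions. In units of the noise variance, joint training has risk of order $(dr+M)/n$. Black-box training pays in addition, up to constant factors,
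$$\min\Big\{r(d/n)^{1/2},\ M^{1/2}(d/n)^{3/4},\ Md/n\Big\}.$$
One call attains this rate, and superpolynomially many calls cannot improve it. The lower bounds use no complexity assumption.

## 1 Introduction

We study systems in which the response of each entity depends on the features of all entities. In the additive influence model of Wu et al. (2023), entity $j$ has features $x_{t,j}$ in round $t$ and emits an unobserved signal $s_{t,j}=g^*(x_{t,j})$. The responses are
$$y_t=Ks_t+\xi_t\in\mathbb R^d, \tag{1}$$
where $K$ is the kernel matrix of the entities' latent positions and $\xi_t$ is noise. Both $K$ and $g^*$ are unknown. The central proposal of Wu et al. is *decoupling*: learn the interactions from the responses, freeze them, and fit $g^*$ with any standard method. This proposal raises two questions.

**1. Is decoupling the right way to integrate?** There are many alternatives. One can alternate between $K$ and $g$, run EM, boost, restart, or redesign the loss after every fit. Each of these lets the non-linear learner inform the interaction estimate, which decoupling forbids.

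**2. Does high dimensionality leak into feature learning?** If $g^*$ is known, a rank-$r$ matrix can be learned with risk $dr/n$. If $K$ is known, one of $e^M$ functions can be learned with risk $M/n$. The hope behind decoupling is that these two costs simply add.

**Existing guarantees.** Wu et al. prove polynomial convergence rates for their estimate of $K$ and for one histogram-type learner of a Lipschitz $g^*$. They give no lower bounds. Answering the two questions requires a statement about *all* ways of using a learner.

**Our approach & contributions.** We give the algorithm a perfect training routine, which minimizes any sum of per-round losses over the function class. The losses may be non-convex and may depend on all the data and all earlier fits. Computation between calls is free. Let $S$ and $Y$ collect the signals and responses of all rounds.

- *Decoupling is optimal in every interaction model* (Theorem 4.1). Joint training can learn a generic class of log-size $I(S;Y)$. With $q$ adaptive calls the limit is essentially $\sup_A\sum_t I(s_t;Y,A)$, where $A$ is a guess of about $\log q$ nats. A decoupled algorithm attains this limit. The model may be non-linear and may change over time.

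- *The two costs do not add* (Theorem 4.4). We determine the black-box minimax risk of model (1) up to constants. The extra term decays first as $n^{-1/2}$, then as $n^{-3/4}$, and finally as $n^{-1}$. In the last phase the two complexities multiply, and the risk can be of order $d$ times that of joint training.

- *One call suffices* (Proposition 4.2). An optimal algorithm takes a soft-thresholded square root of the response covariance, adds a multiple of the identity, calls a least-squares learner once, and refits $K$. It needs no spectral gap.

## 2 Related work and comparison

*Joint learning of interactions and features.* Besides Wu et al. (2023), Lang et al. (2024) learn a network together with an interaction function. They prove asymptotic normality of a lifted estimator and study alternating least squares empirically. When $g^*$ is known, (1) is reduced-rank regression (Bunea, She, and Wegkamp 2011).

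*Limits of black-box learners.* Lower bounds for optimization oracles are known in online learning (Hazan and Koren 2016; Attias, Hanneke, and Ramaswami 2025) and in multicalibration (Okoroafor 2026). Structure-agnostic statistics studies the best use of black-box fits for estimating a scalar functional (Balakrishnan, Kennedy, and Wasserman 2023; Gu 2026). These results concern particular tasks. We know of no earlier formula that covers arbitrary interaction models.

*Mismatched decoding.* A generic class is a random codebook, and an empirical risk is an additive decoding metric. For a memoryless channel and one fixed metric, the rates of random codes are known exactly (Merhav et al. 1994; Scarlett et al. 2020). Sums of marginal informations appear in bit-interleaved coded modulation (Caire, Taricco, and Biglieri 1998). Abbe and Zheng (2010) use finitely many additive metrics on compound channels. The achievability half of Theorem 4.1 is a standard random-coding argument. The new part is the converse. It is non-asymptotic, holds for channels with arbitrary memory, and allows metrics chosen adaptively after seeing the output and parts of the codebook.

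**Remark.** *(i) Borrowed ideas.* We remove adaptivity by sample compression (Littlestone and Warmuth 1986) and use an averaging argument in the spirit of Katona's (1972) cycle method. Lemma B.4 resembles the average-correlation bounds for statistical queries (Feldman et al. 2017). Our use of curvature at high temperature follows work on spherical spin glasses (Gheissari and Jagannath 2019). *(ii) Scope.* The lower bounds apply to methods that treat the learner as a black box. They do not restrict a method that exploits the inner structure of one specific class.

## 3 Problem definition

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For random variables and functions of the features, $\|\cdot\|_p$, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the $L^p$, sub-Gaussian and sub-exponential norms. $\mathcal P_r(B)$ is a best rank-$r$ approximation of $B$, and $B_+$ is the positive part of a symmetric $B$. The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Logarithms are natural. We put $g(x_t)=(g(x_{t,1}),\dots,g(x_{t,d}))$. The matrices $S,Y\in\mathbb R^{n\times d}$ have rows $s_t,y_t$.

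**The forecasting problem.** We observe $(x_t,y_t)_{t\le n}$ from (1) and output an arbitrary predictor $\hat f$. Its risk on a fresh round $x$ is
$$\mathcal R(\hat f)=\mathbb E_x\|\hat f(x)-Kg^*(x)\|^2 .$$

**Black-box learners.** The function $g^*$ lies in a class $\mathcal G$. A *call* submits a cost
$$\mathcal L(g)=\sum_{t\le n}\ell_t\big(g(x_t)\big)+\sum_{x\in\mathcal X'}\ell_x\big(g(x)\big). \tag{2}$$
Here $\mathcal X'$ is any finite set of feature values, and the losses are arbitrary measurable functions with values in $(-\infty,\infty]$. The oracle returns a minimizer of $\mathcal L$ over $\mathcal G$, as an entire function. Guarantees must hold for every tie-breaking rule.

- A *$q$-call learner* sees the data and accesses $\mathcal G$ only through $q$ adaptive calls. It may randomize and has unlimited computing time.
- It is *decoupled* if $\mathcal X'=\emptyset$ and all its losses are computed from $Y$ alone, before the first call.
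- A *joint learner* is given $\mathcal G$ in full.

**Model assumptions.** For model (1) we assume the following.

- *(A.1)* The $x_{t,j}$ are i.i.d. from an arbitrary law. The noises are independent of them and i.i.d. $N(0,\sigma^2)$, with $\sigma$ known.
- *(A.2)* $K\succeq0$, $\operatorname{rank}K\le r$, and $\|K\|_F^2\le d\sigma^2$.
- *(A.3)* $|\mathcal G|\le e^M$ with $M\ge1$. All $g,g'\in\mathcal G$ satisfy $\mathbb Eg=0$, $\|g\|_2=1$ and $\|g\pm g'\|_{\psi_2}\le4\|g\pm g'\|_2$.

Let $R_q$ be the infimum of all $R$ such that some $q$-call learner has $\mathcal R(\hat f)\le R$ with probability at least $3/4$ on every instance satisfying (A.1)–(A.3). Define $R_{\rm joint}$ in the same way. App. A discusses these definitions.

## 4 Our algorithms

Sec. 4.1 treats arbitrary interaction models, and Sec. 4.2 treats model (1). Each gives a decoupled algorithm and a matching converse. The proofs are in App. B–E.

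### 4.1 Decoupling in an arbitrary interaction model

In this subsection we drop (1) and (A.1)–(A.3). The observation $Y$ is drawn from any known conditional law given $S$. Unknown interactions enter this law through a prior. This covers every latent position model, interactions that evolve, dependent noise, and side information about the interactions, which we count as part of $Y$.

**Generic classes.** Fix a law $\rho$ on $\mathbb R$ and split the feature space into $T$ cells. A *generic function* is given by i.i.d. draws $v_1,\dots,v_T\sim\rho$, through $g(x)=\phi_x(v_i)$ for $x$ in cell $i$. Here $\phi_x$ is a fixed $\rho$-preserving bijection, for example the identity. A *generic class* of size $N$ has $N$ independent generic members. One is $g^*$, and we call the others *decoys*.

We fix a sample whose $nd$ features lie in distinct cells. The $s_t$ are then i.i.d. with law $\gamma=\rho^{\otimes d}$. We let $b<\infty$ bound the information in one round, in the sense that
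$$\mathbb E\,\frac{d\mathbb P_{s_t|Y}}{d\gamma}(s_t)\le e^{b}\quad\text{for all }t,\qquad \mathbb E\,\frac{d\mathbb P_{S|Y}}{d\gamma^{\otimes n}}(S)\le e^{nb}. \tag{3}$$

**Capacity.** A learner *succeeds* if it selects the member $g^*$. A black-box learner selects among the members returned to it. Let $p_q(m)$ be the best success probability of a $q$-call learner when $N=\lceil e^m\rceil$, and put
$$\mathrm{Cap}_q=\sum_{m\ge1}p_q(m).$$
When the success probability drops sharply at some value of $\log N$, this area locates the drop. Define $\mathrm{Cap}^{\rm dec}_q$ and $\mathrm{Cap}_{\rm joint}$ in the same way for decoupled and joint learners.

**The algorithm.** An *advice* is any finitely valued random variable $A$ that is jointly distributed with $(S,Y)$. The learner never observes $A$. It tries every value.

> **Algorithm 1 (posterior decoupling).**
> 1. For each value $a$ with $\mathbb P(A=a\mid Y)>0$, compute the density $f_{t,a}$, with respect to $\gamma$, of $s_t$ given $Y$ and $A=a$.
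> 2. For each such $a$, call the oracle with the cost $-\sum_t\log f_{t,a}(g(x_t))$.
> 3. Select the answer that attained the lowest cost.

Define
$$\mathcal I_q=\sup\Big\{\sum_{t\le n}I(s_t;Y,A)\ :\ A\text{ takes at most }q\text{ values}\Big\}.$$

**Theorem 4.1.** *Let $n\ge2$, $q\ge1$, $\varepsilon\in(0,1]$ and $Q=q\lceil2nb+4\log(4q)\rceil+1$. In every interaction model satisfying (3),*
$$\mathcal I_q-\log q-3\ \le\ \mathrm{Cap}^{\rm dec}_q\ \le\ \mathrm{Cap}_q\ \le\ (1+\varepsilon)\,\mathcal I_Q+\frac C\varepsilon\big(b+\log(qn)\big)\log n .$$
*In contrast, $\mathrm{Cap}_{\rm joint}\ge I(S;Y)-3$.*

Applying the left inequality with $Q$ in place of $q$ shows that Algorithm 1 with $Q$ calls essentially matches every adaptive scheme with $q$ calls. The additive error is the information in $O(\log n)$ rounds, plus logarithmic terms.

The difference $I(S;Y)-\mathcal I_1$ is the expected divergence between the posterior of $S$ and the product of its per-round marginals. An unknown interaction structure makes the rounds dependent given $Y$, and an empirical risk cannot use this dependence.

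*A toy example.* Let $d=1$ and $y_t=Ks_t$, where $K$ and the $s_t$ are independent uniform signs. Then $I(S;Y)=(n-1)\log2$, but $\mathcal I_1=0$. Guessing $K$ gives $\mathcal I_2=n\log2$. So advice must appear in the formula. When $K$ is high-dimensional, a few guessed bits may reveal almost nothing.

The converse has three steps.

*Step 1.* Until the oracle first returns $g^*$, it returns only decoys. Success therefore requires $g^*$ to lie in one of $q$ sublevel sets, each of measure about $1/N$.

*Step 2.* If a distribution is supported on such a set, then the product of its marginals gives the set mass at least $1/(n+1)$. So the marginals alone carry about $\log N$ nats.

*Step 3.* We apply this to the posterior conditioned on the index of the successful call. That index is the advice.

### 4.2 Learning the additive influence model with one call

We return to (1) and (A.1)–(A.3), and define the *price*
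$$\Pi=\min\Big\{r(d/n)^{1/2},\ M^{1/2}(d/n)^{3/4},\ Md/n\Big\}.$$

As Wu et al. observe, the response covariance contains $K^2$. It reveals the directions whose eigenvalues exceed about $\sigma(d/n)^{1/4}$. Weaker directions cannot be located from $Y$. They do contribute to $\operatorname{tr}K$, however, so a univariate fit, which uses $I$ in place of $K$, still draws on them. Our algorithm gives these two sources equal weight.

> **Algorithm 2.** Rescale so that $\sigma=1$, and split the rounds into three equal blocks. Let $\eta=C_1\sqrt{d/n}$ for a large constant $C_1$, and let $\zeta=\sqrt{2\eta}$.
> 1. On block 1, let $\hat\Sigma$ be the average of $y_ty_t^\top$. Put $V=(\hat\Sigma-(1-\eta)I)_+^{1/2}$, $W_0=(V-\zeta I)_+$ and $W=W_0+\alpha I$. Here $\alpha=\|W_0\|_F/\sqrt d$ if $W_0\ne0$, and $\alpha=1$ otherwise.
> 2. On block 2, call the oracle for $\hat g\in\arg\min_g\sum_t\|y_t-Wg(x_t)\|^2$.
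> 3. On block 3, regress $y_t$ on $\hat g(x_t)$ by least squares to get $\tilde K$. Output $\hat f(x)=\mathcal P_r(\tilde K)\,\hat g(x)$.

The algorithm is decoupled. Apart from its one call, it runs in polynomial time.

**Proposition 4.2.** *If $n\ge C(d+M)$, then with probability at least $0.9$ Algorithm 2 satisfies*
$$\mathcal R(\hat f)\le C\sigma^2\Big(\frac{dr+M}{n}+\Pi\Big).$$
*Without the rank condition in (A.2), the bound holds with the extra term $C\|K-\mathcal P_r(K)\|_F^2$.*

For the converse, put $k=\log(qn)$. For a large absolute constant $C_0$, assume
$$1\le r\le d,\qquad \min\{d,M\}\ge C_0k^2,\qquad n\ge C_0M+dk^6. \tag{4}$$

**Proposition 4.3.** *Under (4), $R_q\ge c\,\sigma^2\Pi$.*

Together with the joint rate, proved in App. E, these give the following.

**Theorem 4.4.** *Under (4),*
$$R_{\rm joint}\asymp\sigma^2\,\frac{dr+M}{n},\qquad R_q\asymp R_1\asymp\sigma^2\Big(\frac{dr+M}{n}+\Pi\Big).$$

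When $M$ and $n/d$ are fixed positive powers of $d$ and $n\ge 2C_0M$, condition (4) allows $q=\exp(d^{\Omega(1)})$ calls. They improve on one call by at most a constant factor.

## 5 Evaluation

We report no experiments. Instead we evaluate the two theorems on four kinds of interaction.

**Known or memoryless interactions.** Suppose the pairs $(s_t,y_t)$ are independent, for example because $K$ is known or is redrawn in each round. Then $\mathcal I_1=I(S;Y)$, so one call extracts all the information. A gap requires an unknown structure that the rounds share.

**Weak influence.** The price in Theorem 4.4 has three phases.

| Number of rounds | $\Pi$ | Non-zero spectrum of the hard $K/\sigma$ |
|---|---|---|
| $n\le dM^2/r^4$ | $r(d/n)^{1/2}$ | about $r$ eigenvalues of order $(d/n)^{1/4}$ |
| $dM^2/r^4\le n\le dM^2$ | $M^{1/2}(d/n)^{3/4}$ | about $M^{1/2}(d/n)^{1/4}$ such eigenvalues |
| $n\ge dM^2$ | $Md/n$ | one eigenvalue of order $(Md/n)^{1/2}$ |

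For $r=1$, $M=d$ and $n=d^3$, the joint risk is of order $\sigma^2/d^2$ and the black-box risk is of order $\sigma^2/d$.

**Strong kernels.** Suppose the eigenvalues above $4\zeta\sigma$ carry a constant fraction of $\|K\|_F^2$. Then (6) and (9) below show that $\Pi$ can be dropped from Proposition 4.2. This holds for a fixed Gaussian kernel on a bounded set with $\sigma^2=d$ and $d$ large, since all entries of $K$ lie between a positive constant and $1$. So the costs do add for such strong kernels, which Wu et al. analyze. The price is paid when the influence is weak.

**Non-additive interactions.** Here the gap can be far larger. Let $\rho$ be uniform on $\{\pm1\}$, let $K$ be a uniform non-empty subset of $[d]$, and let $y_t=\prod_{j\in K}s_{t,j}$. Then $Y$ is uniform and independent of $K$. We may take $b=\log2$, and $I(S;Y)\ge(n-d)\log2$.

In Lemma B.4 we have $w_t=1+\mathbf 1\{K=K'\}$. Given $(Y,A)$, no value of $K$ has probability above $1/((2^d-1)\mathbb P(A\mid Y))$. Taking expectations in that lemma gives
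$$\mathcal I_Q\le2\log Q+\frac{nQ}{2^d-1}.$$
For $n$ and $q$ polynomial in $d$, Theorem 4.1 gives $\mathrm{Cap}_q=O(\log^2d)$, while $\mathrm{Cap}_{\rm joint}\ge(n-d)\log2-3$.

## 6 Conclusion

When the non-linear learner is a black box, learning the interactions first is optimal. For generic classes this holds in every interaction model. In the additive influence model it holds in the minimax sense, and the best black-box rate can be polynomially worse than the joint rate. Closing that gap requires either a cost that couples different rounds or knowledge of the class.

We have not determined the minimax risk for $n<dk^6$, for $n<C_0M$, or when the signal variance exceeds the noise variance.

## A Additional notes on problem definition

**The oracle.** The form (2) includes weighted empirical risk minimization with any loss on any real or synthetic data set. It also includes the cost $\sum_t\|y_t-\hat Kg(x_t)\|^2$ for any data-dependent $\hat K$. Some restriction on costs is necessary, because a single call with the cost $\min_K\sum_t\|y_t-Kg(x_t)\|^2$ is joint training. Members of a generic class count as distinct even if they coincide as functions.

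**The assumptions.** The norm bound in (A.2) says that the predictable part of $y_t$ has no more variance than the noise. It holds for kernels bounded by $1$ at $\sigma=\sqrt d$, the largest noise order allowed by Wu et al. Condition (A.3) replaces their Lipschitz assumption by a standard norm equivalence, so that the class needs no smoothness. Any constant larger than $4$ would also work.

**The parameter $b$.** If $\rho$ is supported on $m$ points, then (3) always holds with $b=d\log m$. In model (1) with $\rho=N(0,1)$ and any prior on $K\succeq0$, it holds with
$$b=\sup_K\log\det(I+K^2/\sigma^2)\le\sup_K\|K\|_F^2/\sigma^2 .$$
Indeed, by Jensen's inequality, revealing $K$ can only increase the left sides of (3). Given $K$, the model splits into independent Gaussian pairs. A pair with correlation $\varrho$ contributes the factor $1/(1-\varrho^2)$.

## B Proof of Theorem 4.1

### B.1 Background

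Identify a generic function $g$ with the tuple $(s_0,s_1,\dots,s_n)$. Here $s_t=g(x_t)$ for $t\ge1$, and $s_0$ lists the draws in the unsampled cells. The law of this tuple is a product $\Gamma=\bigotimes_{t=0}^n\gamma_t$, with $\gamma_t=\gamma$ for $t\ge1$. For $g^*$, the block $s_0$ is independent of $(S,Y)$.

Every cost (2) has the form $\sum_{t=0}^n\ell_t(s_t)$, because each value $g(x)$ depends on one cell. We call a set *additive* if it has the form $\{\sum_{t=0}^n\ell_t(s_t)<u\}$ with $u\le\infty$.

For an advice $A$, let $\mathbb P(A\mid Y)$ be the conditional probability of its realized value, and put
$$J=\sum_{t=1}^n\mathrm{KL}\big(\mathbb P_{s_t|Y,A}\,\|\,\gamma\big).$$
Then $J\ge0$ and $\mathbb EJ=\sum_tI(s_t;Y,A)$.

**Lemma B.1.** *Let $E$ be additive, and let $\mu$ be a probability measure with $\mu(E)=1$. Suppose its marginals satisfy $\mu_t\le e^B\gamma_t$, where $B\ge1$. Then for $\varepsilon\in(0,1]$,*
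$$\log\frac1{\Gamma(E)}\le(1+\varepsilon)\sum_{t=0}^n\mathrm{KL}(\mu_t\|\gamma_t)+\frac{5B}\varepsilon\log(n+1).$$

*Proof.* Draw $n+1$ independent points $s^{(0)},\dots,s^{(n)}$ from $\mu$. For $a=0,\dots,n$, form the point whose block $t$ is $s_t^{(a+t)}$, with the upper index taken modulo $n+1$. Each new point has law $\bar\mu=\bigotimes_t\mu_t$. The new points have the same total cost as the old ones, so at least one of them lies in $E$. Hence $\bar\mu(E)\ge1/(n+1)$.

Let $f_t=d\mu_t/d\gamma_t$ and $\alpha=\varepsilon/(4B)$. Hölder's inequality gives
$$(n+1)^{-(1+\alpha)}\le\bar\mu(E)^{1+\alpha}\le\Gamma(E)^\alpha\prod_t\int f_t^{1+\alpha}\,d\gamma_t .$$
For $0\le u\le e^B$,
$$u^{1+\alpha}-1-(1+\alpha)(u-1)\le\alpha(1+\alpha)e^{\alpha B}(u\log u-u+1).$$
Indeed, both sides and their first derivatives vanish at $u=1$, and their second derivatives are ordered. Also $(1+\alpha)e^{\alpha B}\le e^{\varepsilon/2}\le1+\varepsilon$. Integrating gives
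$$\log\int f_t^{1+\alpha}d\gamma_t\le\alpha(1+\varepsilon)\,\mathrm{KL}(\mu_t\|\gamma_t).$$
Take logarithms in the Hölder bound and use $(1+\alpha)/\alpha\le5B/\varepsilon$. ∎

In all lower bounds, the oracle breaks ties by a fixed order in which $g^*$ comes last. The *decoy run* is the execution of the learner on the same data and coins, with $g^*$ removed from the class.

**Lemma B.2.** *Let $N\ge4q$ and $\kappa=6q(\log N)/N$. For every $q$-call learner there are additive sets $E_1(Y),\dots,E_q(Y)$ with $\Gamma(E_a(Y))\le\kappa$ and*
$$\mathbb P(\text{some call returns }g^*)\le\mathbb P\Big(g^*\in\bigcup_aE_a(Y)\Big)+\frac1N .$$

*Proof.* In the decoy run, let $\mathcal L_a$ be the $a$-th cost and $g_{i_a}$ the $a$-th answer. Put $E_a=\{g:\mathcal L_a(g)<\mathcal L_a(g_{i_a})\}$. This set contains no decoy. The real run agrees with the decoy run until the first $a$ with $g^*\in E_a$, and does not return $g^*$ before then.

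Condition on $Y$ and the coins. Any fixed index sequence $(i_1,\dots,i_a)$ defines such a set, by feeding the corresponding decoys to the learner. The set is independent of the remaining decoys, of which there are at least $N/2$. So the probability that it has measure above $\kappa$ and contains no decoy is at most $e^{-\kappa N/2}=N^{-3q}$. There are at most $N^{q+1}$ sequences. Hence all $E_a$ have measure at most $\kappa$, except with probability $1/N$.

Replace each $E_a$ of larger measure by the empty set. The decoys and coins are independent of $(g^*,Y)$. Fix them at a value for which the probability of $g^*\in\bigcup_aE_a$ is at least its mean. ∎

**Lemma B.3.** *Let $E_1(Y),\dots,E_{Q-1}(Y)$ be additive sets. Let $A_0$ be the least $a$ with $g^*\in E_a(Y)$, and $A_0=0$ if there is none. There is an advice $A\in\{0,\dots,Q-1\}$ such that the following hold with probability at least $1-2/(nQ)$:*

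1. *$A=A_0$ and $\mathbb P(A\mid Y)\ge1/(nQ^2)$;*
2. *if $A\ne0$, then for all $\varepsilon\in(0,1]$,*
$$\log\frac1{\Gamma(E_A(Y))}\le(1+\varepsilon)J+\frac C\varepsilon\big(b+\log(nQ)\big)\log n .$$

*Proof.* Put $A=A_0$ if $\frac{d\mathbb P_{s_t|Y}}{d\gamma}(s_t)\le e^bn^2Q$ for all $t\ge1$, and $A=0$ otherwise. By (3) and Markov's inequality, $A\ne A_0$ has probability at most $1/(nQ)$. Since $A$ takes at most $Q$ values, the event $\mathbb P(A\mid Y)<1/(nQ^2)$ also has probability at most $1/(nQ)$.

Fix $(Y,A)$ with $A\neq0$ and $\mathbb P(A\mid Y)\ge1/(nQ^2)$. Let $\mu$ be the conditional law of $g^*$. It is supported on $E_A(Y)$ and is at most $nQ^2$ times the law of $g^*$ given $Y$. Hence $\mu_0\le nQ^2\gamma_0$. For $t\ge1$, the truncation gives $\mu_t\le e^b(nQ)^3\gamma$. Apply Lemma B.1 with $B=b+3\log(nQ)$, and use $\mathrm{KL}(\mu_0\|\gamma_0)\le\log(nQ^2)$. ∎

The last building block is used to bound $J$ in specific models.

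**Lemma B.4.** *Suppose that, given $Y$ and a hidden variable $K$, the $s_t$ are independent with laws $\nu_{K,t}$. Put $w_t=\int\frac{d\nu_{K,t}}{d\gamma}\frac{d\nu_{K',t}}{d\gamma}\,d\gamma$. For every advice,*
$$J\le2\log\frac1{\mathbb P(A\mid Y)}+\sum_t\log\mathbb E_{K,K'}\,w_t ,$$
*where $K,K'$ are independent draws from the law of $K$ given $(Y,A)$.*

*Proof.* Let $\mu$ be the law of $(K,S)$ given $(Y,A)$. Let $\mu_t$ be its $s_t$-marginal, and put $\bar\nu_t=\mathbb E_\mu\nu_{K,t}$. The density of $\mu$ with respect to the law given $Y$ is at most $1/\mathbb P(A\mid Y)$. We use, in order, convexity of KL, its superadditivity against product measures, and the chain rule:
$$\sum_t\mathrm{KL}(\mu_t\|\bar\nu_t)\le\mathbb E_\mu\sum_t\mathrm{KL}(\mu_{s_t|K}\|\nu_{K,t})\le\mathbb E_\mu\mathrm{KL}\Big(\mu_{S|K}\Big\|\bigotimes_t\nu_{K,t}\Big)\le\log\frac1{\mathbb P(A\mid Y)} .$$
By the Donsker–Varadhan inequality,
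$$\mathrm{KL}(\mu_t\|\gamma)=\mathrm{KL}(\mu_t\|\bar\nu_t)+\mathbb E_{\mu_t}\log\frac{d\bar\nu_t}{d\gamma}\le2\,\mathrm{KL}(\mu_t\|\bar\nu_t)+\log\int\Big(\frac{d\bar\nu_t}{d\gamma}\Big)^2d\gamma .$$
The last integral equals $\mathbb E_{K,K'}w_t$. Sum over $t$. ∎

### B.2 Proof of the theorem

**Step 1. Achievability.** Fix an advice with $q$ values, realized independently of the decoys. Put $\jmath=\sum_t\log f_{t,A}(s_t)$, so that $\mathbb E\jmath=\sum_tI(s_t;Y,A)$.

Given $(S,Y,A)$, the product $\prod_tf_{t,a}(g(x_t))$ has mean one for every decoy $g$ and every $a$. Algorithm 1 succeeds if all these products are below $e^{\jmath}$. By Markov's inequality and $N-1\le e^m$, it succeeds with probability at least $\mathbb E(1-qe^{m-\jmath})_+$.

For every real $z$ we have $\sum_{m\ge1}(1-e^{m-z})_+\ge z-3$. Hence $\mathrm{Cap}^{\rm dec}_q\ge\mathbb E\jmath-\log q-3$. A joint learner can maximize $d\mathbb P_{S|Y}/d\gamma^{\otimes n}$ over the class. The same argument then gives $\mathrm{Cap}_{\rm joint}\ge I(S;Y)-3$.

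**Step 2. Very large classes.** Put $m_0=\lceil\log(4q)\rceil$ and $m_1=\lceil2nb+4\log(4q)\rceil$. For each $m\ge m_0$, apply Lemma B.2 to a learner whose success probability is within $e^{-m}$ of $p_q(m)$. Call the resulting sets the sets of *level* $m$, and let $U_m(Y)$ be their union. Then
$$p_q(m)\le\mathbb P(g^*\in U_m(Y))+2e^{-m}.$$
By Cauchy–Schwarz, (3) and $\log N\le\sqrt N$,
$$\mathbb P(g^*\in U_m(Y))\le(e^{nb}q\kappa)^{1/2}\le3qe^{nb/2-m/4}.$$
So the levels $m>m_1$ contribute at most $C$ to $\mathrm{Cap}_q$.

**Step 3. The remaining levels.** List the sets of levels $m_1,m_1-1,\dots,m_0$ in that order, and pad the list with empty sets to length $Q-1=qm_1$. Let $\hat m$ be the level of the first set containing $g^*$, and $\hat m=0$ if there is none. Then $\mathbb P(g^*\in U_m(Y))\le\mathbb P(\hat m\ge m)$, so
$$\mathrm{Cap}_q\le\mathbb E\hat m+m_0+C.$$
A listed set $E$ of level $m$ satisfies $\log(1/\Gamma(E))\ge m-C\log Q$. Lemma B.3 therefore gives
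$$\hat m\le(1+\varepsilon)J+\frac C\varepsilon\big(b+\log(nQ)\big)\log n$$
outside an event of probability $2/(nQ)$. On that event $\hat m\le Q$. Take expectations, and use $\mathbb EJ\le\mathcal I_Q$ and $\log Q\le C(b+\log(qn))$. ∎

## C Proof of Proposition 4.2

### C.1 Background

We take $\sigma=1$. The factor $3$ from splitting the rounds is absorbed into constants. We use the following bound (Vershynin 2018, Theorem 4.6.1). If $z_1,\dots,z_n\in\mathbb R^d$ are independent, centered and isotropic, with sub-Gaussian norm at most $C$, and if $n\ge d$, then with probability at least $0.99$,
$$\Big\|\frac1n\sum_tz_tz_t^\top-I\Big\|\le C\sqrt{d/n}. \tag{5}$$
We also need a standard Hanson–Wright-type estimate.

**Lemma C.1.** *Let the pairs $(u_j,v_j)$ be independent over $j$ and centered, with sub-Gaussian norms at most $C$. For every matrix $B$, $\|u^\top Bv-\mathbb Eu^\top Bv\|_{\psi_1}\le C\|B\|_F$.*

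*Proof.* Bernstein's inequality handles the diagonal. The off-diagonal part equals $4\,\mathbb E_\Lambda\sum_{i\in\Lambda,j\notin\Lambda}B_{ij}u_iv_j$, where $\Lambda$ is a uniform subset of $[d]$. Fix $\Lambda$ and $p\ge2$, and condition on $(v_j)_{j\notin\Lambda}$. By the sub-Gaussian moment bound and Minkowski's inequality, the inner sum has $L^p$ norm at most
$$C\sqrt p\,\Big(\sum_{i\in\Lambda}\Big\|\sum_{j\notin\Lambda}B_{ij}v_j\Big\|_p^2\Big)^{1/2}\le Cp\|B\|_F .\qquad∎$$

### C.2 Proof of the proposition

We intersect six events, each of conditional probability at least $0.99$. Let $\lambda_i$ be the eigenvalues of $K$. Put $\omega=\|W_0\|_F$ and $\bar\omega=\alpha\sqrt d\ge\omega$.

**Step 1. $W$ is aligned with $K$.** Put $\Sigma=K^2+I$. The vector $\Sigma^{-1/2}y_t$ is isotropic and sub-Gaussian. By (5), $\hat\Sigma=\Sigma^{1/2}(I+G)\Sigma^{1/2}$ with $\|G\|\le\eta\le1/4$. Hence
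$$(1-\eta)K^2\preceq\hat\Sigma-(1-\eta)I\preceq(1+\eta)K^2+\zeta^2I .$$
The square root is operator monotone, so $K/2\preceq V\preceq2K+\zeta I$. Comparing eigenvalues gives
$$\frac1{16}\sum_{\lambda_i\ge4\zeta}\lambda_i^2\le\omega^2\le4\|K\|_F^2\le4d. \tag{6}$$
Thus $\alpha\le2$ and $\|W\|_F\le2\bar\omega\le4\sqrt d$. Also $\langle W_0,K\rangle\ge\frac12\langle W_0,V-\zeta I\rangle=\omega^2/2$. Whether or not $W_0=0$, it follows that
$$\langle W,K\rangle\ge\bar\omega\Big(\frac\omega2+\frac{\operatorname{tr}K}{\sqrt d}\Big). \tag{7}$$

**Step 2. The mismatch is small.** We claim that
$$\|W(K-W)\|_F\le C\bar\omega. \tag{8}$$
Write
$$W(K-W)=W_0(K-V)+W_0(V-W_0)-\alpha W_0+\alpha(K-W).$$
The last three terms have Frobenius norm at most $\omega$, $2\omega$ and $5\bar\omega$. It remains to bound the first.

Let $K_1$ be the part of $K$ with eigenvalues at least $4$. Then $\Sigma^{1/2}=K_1+R$ with $\|R\|\le5$, and $\|K_1\|_F\le4\omega$ by (6). We have $V^2-K^2=D_1+D_2$, where
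$$D_1=K_1GK_1+K_1GR+RGK_1,\qquad D_2=RGR+\eta I .$$
In the eigenbasis of $K$, each entry of $G$ has second moment at most $C/n$. So $\mathbb E\|K_1GK_1\|_F^2\le C\|K_1\|_F^4/n\le C\|K_1\|_F^2$. By Markov's inequality we may assume $\|D_1\|_F\le C\omega$. Also $\|D_2\|\le13\zeta^2$.

Let $(v_i,a_i)$ and $(\lambda_j,u_j)$ be the eigenpairs of $V$ and $K$. If $v_i\le\zeta$, then $a_i^\top W_0=0$. Otherwise
$$a_i^\top W_0(V-K)u_j=\frac{v_i-\zeta}{v_i+\lambda_j}\,a_i^\top(D_1+D_2)u_j ,$$
and the fraction is at most $\min\{1,(v_i-\zeta)/\zeta\}$. Hence
$$\|W_0(V-K)\|_F\le\|D_1\|_F+\|W_0D_2\|_F/\zeta\le C\omega .$$
This proves (8).

**Step 3. The oracle call.** Condition on block 1. For $g\in\mathcal G$, put $h=g-g^*$, $h_t=h(x_t)$ and $\delta=\|h\|_2\le2$. In round $t$, the loss of $g$ minus the loss of $g^*$ is
$$h_t^\top W^2h_t-2h_t^\top W(K-W)s_t-2h_t^\top W\xi_t .$$
Since $\mathbb E[hg^*]=-\delta^2/2$, its mean is $\delta^2\langle W,K\rangle$. We have $\|W^2\|_F\le\omega^2+6\bar\omega$. By (A.3), Lemma C.1 and (8), the centered $\psi_1$ norm is therefore at most $C(\delta^2\omega^2+\delta\bar\omega)$.

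Apply Bernstein's inequality and a union bound over $\mathcal G$. The cost of $\hat g$ is at most that of $g^*$, so $\delta=\|\hat g-g^*\|_2$ satisfies
$$\delta^2\langle W,K\rangle\le C\sqrt{M/n}\,\big(\delta^2\omega^2+\delta\bar\omega\big).$$
Since $\omega^2\le2\langle W,K\rangle$ and $n\ge CM$, the first term on the right can be absorbed on the left. Then (7) gives
$$\delta^2\Big(\omega^2+\frac{(\operatorname{tr}K)^2}d\Big)\le\frac{CM}n. \tag{9}$$

Put $\chi=\|K-\mathcal P_r(K)\|_F$ and $F=\sum_{\lambda_i<4\zeta}\lambda_i^2$. Then $\|K\|_F^2\le16\omega^2+F$ and
$$F\le\min\big\{16r\zeta^2+\chi^2,\ \ 4\zeta\operatorname{tr}K,\ \ (\operatorname{tr}K)^2\big\}.$$
We bound $\delta^2F$ in three ways. With the first bound we use $\delta^2\le4$. With the second we use $\delta^2\le2\delta$ and (9). With the third we use (9) directly. Since $\zeta\asymp(d/n)^{1/4}$, these give the three terms of $\Pi$. Thus
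$$\delta^2\|K\|_F^2\le C\big(M/n+\Pi+\chi^2\big). \tag{10}$$

**Step 4. Refitting $K$.** Condition on $\hat g$. On block 3, let $\hat S$, $H$ and $\Xi$ have rows $\hat g(x_t)$, $(\hat g-g^*)(x_t)$ and $\xi_t$. By (5), $\hat S$ has full column rank and its pseudo-inverse satisfies $\|\hat S^+\|\le C/\sqrt n$. We have
$$\tilde K=\hat S^+Y=K-\hat S^+HK+\hat S^+\Xi .$$
Since $\mathbb E\|HK\|_F^2\le n\delta^2\|K\|_F^2$, Markov's inequality gives $\|\hat S^+HK\|_F\le C\delta\|K\|_F$. In an orthonormal basis of the column space of $\hat S$, the projection of $\Xi$ is a $d\times d$ standard Gaussian matrix. Hence $\|\hat S^+\Xi\|\le C\sqrt{d/n}$.

Put $\Delta=\mathcal P_r(\tilde K)-\mathcal P_r(K)$, which has rank at most $2r$. Optimality of $\mathcal P_r(\tilde K)$ gives $\|\Delta\|_F^2\le2\langle\tilde K-\mathcal P_r(K),\Delta\rangle$. Therefore $\|\Delta\|_F\le C(\chi+\delta\|K\|_F+\sqrt{dr/n})$, and
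$$\mathcal R(\hat f)\le2\|\mathcal P_r(\tilde K)-K\|_F^2+2\delta^2\|K\|_F^2\le C\big(dr/n+\delta^2\|K\|_F^2+\chi^2\big). \tag{11}$$
Combine (10) and (11). ∎

## D Proof of Proposition 4.3

### D.1 Background

With the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$ (Anderson, Guionnet, and Zeitouni 2010, App. F). Let $d\ge4$, and let $\pi$ have density proportional to $e^\Psi$ with respect to Haar measure, where $\operatorname{Hess}\Psi\preceq d/16$. By Bakry and Émery (1985), $\pi$ and $\pi\otimes\pi$ satisfy a log-Sobolev inequality with constant $C/d$. By Aida and Stroock (1994), under either measure every Lipschitz $f$ then satisfies
$$\|f-\mathbb Ef\|_p\le C\sqrt{p/d}\ \big\||\nabla f|\big\|_p\qquad(p\ge2). \tag{12}$$
The gradient norm may be replaced by the Euclidean gradient norm of an extension of $f$.

### D.2 Proof of the proposition

**Step 1. The hard instance.** Take $\sigma=1$ and $\tau=\sqrt{d/n}\le k^{-3}$. Let $c_1$ be a small constant. The constants $C$ below do not depend on $c_1$ or $C_0$. Put
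$$r_0=\max\Big\{1,\big\lfloor\min\{r,d/2,\sqrt{M\tau}\}\big\rfloor\Big\},\qquad\lambda^2=c_1\min\{\tau,M\tau^2\},\qquad\theta=\lambda^2r_0^2/d .$$
Checking the cases $M\tau\ge1$ and $M\tau<1$ gives
$$c_1\Pi/4\le r_0\lambda^2\le\sqrt M,\qquad\theta\le c_1M/n\le1,\qquad\lambda^2k^3\le c_1. \tag{13}$$

Let $U$ consist of the first $r_0$ columns of a Haar matrix in $SO(d)$. Put $P=UU^\top$ and $K=\lambda P$. This is an inner product kernel matrix, and it satisfies (A.2).

Let the features $x=(i,u)$ be uniform on $[T]\times[0,1)$, where $i$ is the cell. Take a generic class of size $N=\lfloor e^M\rfloor$ with $\rho=N(0,1)$ and
$$\phi_x(v)=\Phi^{-1}\big(\Phi(v)+u\bmod1\big).$$
Here $\Phi$ is the normal distribution function, and $\phi_x$ is defined at its one exceptional point so as to be a bijection. Every member, as a function of $x$, is exactly standard normal.

We will let $T\to\infty$ with all else fixed. By the law of large numbers, $\|g\pm g'\|_2^2\to2$ for distinct members. Since $\|g\|_{\psi_2}=\sqrt{8/3}$, (A.3) holds with probability $1-o(1)$. The sample also lies in distinct cells with probability $1-o(1)$, and we condition on such a sample. By App. A, we may take $b=\sqrt M$.

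**Step 2. Moments of the posterior of $P$.** Given $P$, the $y_t$ are i.i.d. $N(0,I+\lambda^2P)$. Call $Y$ *typical* if
$$\|Y^\top Y-nI\|\le C\sqrt{nd}\qquad\text{and}\qquad\max_t\|y_t\|^2\le Cd .$$
This has probability at least $0.98$, by (5), $\lambda^2\le\tau$, the $\chi^2$ tail bound and $d\ge C_0\log^2n$. Fix a typical $Y$, and put $\beta=\lambda^2/(1+\lambda^2)$.

Since $\operatorname{tr}P$ is constant, the posterior $\pi$ on $SO(d)$ has density proportional to $e^\Psi$, where
$$\Psi=\tfrac\beta2\big\langle P,\ Y^\top Y-nI\big\rangle .$$
Along a unit-speed geodesic with skew generator $\Omega$, the second derivative of $P$ is $\Omega^2P-2\Omega P\Omega+P\Omega^2$. Its nuclear norm is at most $4$. So $\operatorname{Hess}\Psi\preceq C\lambda^2\sqrt{nd}\le d/16$ for small $c_1$, and (12) applies. In Steps 2 and 3, all $L^p$ norms refer to independent $P,P'\sim\pi$.

Changing the signs of column $i\le r_0$ and column $d$ preserves $\pi$, so $\mathbb E_\pi U=0$. Applying (12) to linear functions of each column gives $\mathbb E_\pi P\preceq C(r_0/d)I$. For $B\succeq0$, the function $\langle B,P\rangle^{1/2}=\|B^{1/2}U\|_F$ is $\|B\|^{1/2}$-Lipschitz. So (12) also gives
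$$\big\|\langle B,P\rangle\big\|_p\le\frac Cd\big(r_0\operatorname{tr}B+p\|B\|\big)\qquad(p\ge1). \tag{14}$$
In particular $\|\langle P,P'\rangle\|_p\le C(r_0^2+p)/d$. Also, for a fixed vector $v$, the $L^p$ norm of $\|Pv\|$ is at most $C\|v\|\min\{1,(r_0+p)/d\}^{1/2}$.

Let $y$ be a row of $Y$, and put $f=y^\top PP'y$. Its mean is $\|(\mathbb E_\pi P)y\|^2\le Cr_0^2/d$. Its gradient in $U$ has norm at most $\|y\|\|PP'y\|+\|Py\|\|P'y\|$, and symmetrically in $U'$. By the last bound and independence, $\||\nabla f|\|_p\le C\min\{d,r_0+p\}$. Then (12) gives
$$\|y^\top PP'y\|_p\le C\Big(\frac{r_0^2}d+\sqrt{\frac pd}\,\min\{d,r_0+p\}\Big)\qquad(p\ge1). \tag{15}$$

**Step 3. Advice reveals little about single rounds.** We claim that for typical $Y$ and any advice value with $\mathbb P(A\mid Y)\ge e^{-2k}$,
$$J\le4k+Cn\theta. \tag{16}$$

*The overlap.* Given $(P,Y)$, the $s_t$ are independent, with densities
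$$\frac{d\nu_{K,t}}{d\gamma}(s)=(1+\lambda^2)^{r_0/2}\exp\Big(\lambda y_t^\top Ps-\frac{\lambda^2}2s^\top Ps-\frac\beta2y_t^\top Py_t\Big).$$
Put $Z=P+P'$. Gaussian integration gives
$$w_t=\frac{(1+\lambda^2)^{r_0}}{\det(I+\lambda^2Z)^{1/2}}\exp\Big(\frac12y_t^\top\psi(Z)y_t\Big),\qquad\psi(z)=\frac{\beta z(z-1)}{1+\lambda^2z}.$$
For all $z\ge0$ we have $\psi(z)\le\beta z(z-1)/(1+\lambda^2)$. Moreover $Z^2-Z=PP'+P'P$ and
$$(I-\beta P)(I+\lambda^2Z)(I-\beta P')=I-\beta^2PP' .$$
So the prefactor of $w_t$ equals $\det(I-\beta^2PP')^{-1/2}$, which is at most $\exp(\lambda^4\langle P,P'\rangle)$. Hence
$$w_t\le e^{\Lambda_t},\qquad\Lambda_t=\frac{\beta}{1+\lambda^2}\,y_t^\top PP'y_t+\lambda^4\langle P,P'\rangle .$$

Let $\mu$ be the posterior on $SO(d)$ given $(Y,A)$. Lemma B.4 and the inequality $e^u\le1+u+u^2e^{|u|}$ give
$$J\le4k+\sum_t\mathbb E_{\mu\otimes\mu}\Lambda_t+\sum_t\mathbb E_{\mu\otimes\mu}\big[\Lambda_t^2e^{|\Lambda_t|}\big]. \tag{17}$$
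Since $\mu\le e^{2k}\pi$, every $f$ satisfies
$$\mathbb E_{\mu\otimes\mu}|f|\le\big(\mathbb E_{\mu\otimes\mu}|f|^k\big)^{1/k}\le e^4\|f\|_k. \tag{18}$$

*The linear term.* Put $B=\mathbb E_\mu P$, so that $B\succeq0$ and $\operatorname{tr}B=r_0$. By (14) and (18),
$$\|B\|_F^2=\mathbb E_\mu\langle B,P\rangle\le\frac Cd\big(r_0^2+k\|B\|_F\big).$$
As $k^2\le d$, this implies $\|B\|_F^2\le Cr_0^2/d$. Therefore
$$\sum_t\mathbb E_{\mu\otimes\mu}\Lambda_t\le\lambda^2\sum_t\|By_t\|^2+n\lambda^4\|B\|_F^2\le Cn\lambda^2\|B\|_F^2\le Cn\theta .$$

*The remainder.* The quantity $\sqrt{p/d}\,\min\{d,r_0+p\}$ is at most $r_0^2/d+2p$. It is also at most $2r_0p^{3/2}/\sqrt d$. So (14) and (15) give, for all $p\ge1$,
$$\|\Lambda_t\|_p\le C(\theta+\lambda^2p)\qquad\text{and}\qquad\|\Lambda_t\|_p\le C\big(\theta+\lambda\sqrt\theta\,p^{3/2}\big).$$
By the first bound and $k\lambda^2\le c_1$,
$$\mathbb E_{\pi\otimes\pi}e^{2k|\Lambda_t|}\le1+\sum_{p\ge1}\frac{(Ck\theta)^p+(Ck\lambda^2p)^p}{p!}\le e^{Ck}+1 .$$
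Thus $\|e^{|\Lambda_t|}\|_{2k}\le C$. By (18), Cauchy–Schwarz, the second bound and (13),
$$\mathbb E_{\mu\otimes\mu}\big[\Lambda_t^2e^{|\Lambda_t|}\big]\le e^4\|\Lambda_t\|_{4k}^2\,\big\|e^{|\Lambda_t|}\big\|_{2k}\le C(\theta^2+\lambda^2k^3\theta)\le C\theta .$$
Substituting in (17) proves (16).

**Step 4. The oracle rarely returns $g^*$.** Take the sets of Lemma B.2. Each satisfies $\log(1/\Gamma(E_a))\ge M-3k$. Apply Lemma B.3 with $Q=q+1$ and $\varepsilon=1$, and note that $nQ^2\le e^{2k}$.

Suppose the conclusions of that lemma hold, $Y$ is typical, and $A\ne0$. Then (13) and (16) give
$$M-3k\le8k+Cc_1M+C(\sqrt M+k)k .$$
This is false when $c_1$ is small and $M\ge C_0k^2$ with $C_0$ large. So some call returns $g^*$ with probability at most $1/N+2/n+0.02\le0.1$.

**Step 5. From failure to risk.** If no call returns $g^*$, the learner outputs the predictor $\hat f_0$ of the decoy run. Obtain $\tilde g$ from $g^*$ by redrawing the values in all unsampled cells. Condition on $K$, $S$, $Y$, the features, the decoys and the coins. Then $\hat f_0$ is fixed, and $g^*,\tilde g$ are i.i.d.

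As $T\to\infty$, we have $\|g^*-\tilde g\|_2\ge1$ with probability $1-o(1)$. In that case the functions $Kg^*$ and $K\tilde g$ are at $L^2$ distance at least $\|K\|_F$. So $\hat f_0$ cannot be at distance less than $\|K\|_F/2$ from both. By conditional independence and Jensen's inequality,
$$\mathbb P\big(\mathcal R(\hat f_0)<\|K\|_F^2/4\big)^2\le\mathbb P\big(\|g^*-\tilde g\|_2<1\big)=o(1).$$
Hence the learner has risk below $r_0\lambda^2/4$ with probability at most $0.1+o(1)$. For large $T$, some fixed instance satisfying (A.1)–(A.3) makes this probability less than $3/4$. By (13), $R_q\ge c_1\Pi/16$. ∎

## E Additional proofs: the joint rate and Theorem 4.4

We take $\sigma=1$. The arguments in this section are standard.

**Upper bound.** Split the rounds in two. On the first half, run step 3 of Algorithm 2 with each $g\in\mathcal G$ in place of $\hat g$. This gives predictors $f_g$. By (11), $\mathcal R(f_{g^*})\le Cdr/n$ with probability at least $0.97$. Output the predictor $f_{\hat g}$ with the least squared error on the second half.

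Put $\Delta_g=f_g-Kg^*$ and $D_g^2=\sum_t\|\Delta_g(x_t)\|^2$, summed over the second half. A Gaussian union bound gives $|\sum_t\xi_t^\top\Delta_g(x_t)|\le C\sqrt M\,D_g$ for all $g$. Comparing the errors of $f_{\hat g}$ and $f_{g^*}$, and applying Markov's inequality to $D_{g^*}^2$, we get with probability at least $0.9$
$$D_{\hat g}^2\le C(D_{g^*}^2+M)\le C(dr+M).$$

Each coordinate of $\Delta_g(x)$ is a sum over entities of linear combinations of $g+g^*$ and $g-g^*$. These two functions are orthogonal, so (A.3) makes the $L^4$ and $L^2$ norms of the coordinate comparable. By Minkowski's inequality, $\mathbb E\|\Delta_g(x)\|^4\le C\mathcal R(f_g)^2$.

For $n$ i.i.d. non-negative variables $Z_t$, Maurer (2003) gives
$$\mathbb P\Big(\sum_tZ_t\le\frac n2\,\mathbb EZ\Big)\le\exp\Big(-\frac{n(\mathbb EZ)^2}{8\,\mathbb EZ^2}\Big).$$
Since $n\ge CM$, a union bound gives $D_g^2\ge cn\mathcal R(f_g)$ for all $g$, with probability at least $0.99$. Hence $R_{\rm joint}\le C(dr+M)/n$.

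**Lower bound.** First let the features be standard Gaussian in $\mathbb R^N$ with $N=\lfloor e^M\rfloor$, and let $\mathcal G$ consist of the coordinate functions. Take $K=\lambda e_1e_1^\top$ with $\lambda^2=cM/n$. The $N$ regression functions have pairwise squared distance $2\lambda^2$. The corresponding data laws have pairwise divergence $cM$. Fano's inequality gives $R_{\rm joint}\ge cM/n$.

Next let $\mathcal G$ consist of one standard normal function, and put $r_0=\min\{r,\lfloor c_2d\rfloor\}$ for a small constant $c_2$. The bound (14) also holds under Haar measure. With $p=c_2dr_0$, it shows that independent rank-$r_0$ projections satisfy $\langle P,P'\rangle\le r_0/2$ except with probability $e^{-p}$. So there are $\lfloor e^{p/2}\rfloor$ projections with pairwise squared Frobenius distances in $[r_0,2r_0]$. Take $K=\lambda P$ with $\lambda^2=cd/n$. The pairwise divergences are at most $cdr_0$. For $c$ small relative to $c_2$, Fano's inequality shows that $R_{\rm joint}$ is at least a constant times $dr/n$.

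**Proof of Theorem 4.4.** The two bounds above give the joint rate. A joint learner can simulate the oracle, so $R_{\rm joint}\le R_q\le R_1$. Propositions 4.2 and 4.3 complete the proof. ∎
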